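# LEARNING FINITELY ADDITIVE PROBABILITIES ON COMPLETE SPACES: IMPOSSIBILITY BEYOND VAPNIK-ČERVONENKIS CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal X$ be a σ-field that is complete for some countably additive probability, such as a power set or the Lebesgue σ-field. Let $\mathcal C\subset\mathcal X$ be a Souslin class that shatters no infinite set, or more generally a *graded* class. If $\mu$ is purely finitely additive, then the probabilities agreeing with $\mu$ on the field generated by $\mathcal C$ include an affine copy of all finitely additive probabilities on the integers, carried by one $\mu$-null set. For Souslin classes the shattering condition is also necessary, provided singletons are measurable and one further event may be observed. On a power set, if the least cardinality $\kappa$ of a set of positive probability is infinite, then any $\kappa$ graded classes together leave $2^{2^\kappa}$ pairwise singular possibilities, and this number is best possible. Stinchcombe's impossibility theorem concerns countable and Vapnik-Červonenkis classes and the number $2^{2^\omega}$.

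> He had bought a large map representing the sea,
> Without the least vestige of land
> (Lewis Carroll, *The Hunting of the Snark*)

*Date:* January 2027. *Key words and phrases.* Learning, shattering, finitely additive probabilities, extensions of measures.

## 1. Introduction

An observer who learns the probability of every event in a class $\mathcal C$ may still know little about the probability itself. Al-Najjar [1] and Stinchcombe [13] studied this gap for purely finitely additive probabilities, taking $\mathcal C$ to be a Vapnik-Červonenkis (VČ) class or, in [13], a countable class.

This paper asks how rich $\mathcal C$ can be before the gap closes, and how large the gap is. On complete spaces, and for Souslin classes, the answer to the first question depends on the shattering of *infinite* sets. On power sets, the answer to the second depends on the least cardinality of a set of positive probability.

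### 1.1. Deficiency and Indeterminacy.

Throughout, $\mathcal X$ is a σ-field that separates the points of an infinite set $X$. We write $\Delta^{fa}(\mathcal X)$ and $\Delta^{ca}(\mathcal X)$ for the finitely and the countably additive probabilities. The first set is compact in the weak* topology of setwise convergence. The **deficiency** of $\mu$ is
$$\sup\{\lim\nolimits_n\mu(E_n): E_n\in\mathcal X,\ E_n\downarrow\varnothing\},$$
and $\mu$ is **purely finitely additive** if its deficiency is 1. We do not assume that the supremum is attained. A **point mass** is a $\{0,1\}$-valued probability. Two probabilities are **singular** if $\sup_A|\mu(A)-\mu'(A)|=1$.

For $\mathcal C\subset\mathcal X$, let $\mathcal F^\circ(\mathcal C)$ be the field it generates, and put
$$M(\mu)=\{\mu'\in\Delta^{fa}(\mathcal X):\mu'=\mu\text{ on }\mathcal F^\circ(\mathcal C)\}.$$
The class $\mathcal C$ **determines** $\mu$ if $M(\mu)=\{\mu\}$. The following is a strong form of the opposite situation.

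**Definition 1.** *Let $\kappa$ be an infinite cardinal and $I$ a set of cardinality $\kappa$. The probability $\mu$ is **$\kappa$-indeterminate** given $\mathcal C$ if there are*

1. *disjoint sets $A_i$, $i\in I$, all of whose unions $A_J=\bigcup_{i\in J}A_i$ are measurable and $\mu$-null, and*
2. *an affine, weak\* continuous map $\nu\mapsto\mu_\nu$ from $\Delta^{fa}(2^I)$ to the purely finitely additive members of $M(\mu)$,*

*such that*
$$\mu_\nu(F\cap A_J)=\mu(F)\,\nu(J)\qquad\text{for all }F\in\mathcal F^\circ(\mathcal C),\ J\subset I.\tag{1}$$

Thus all of the mass can be moved to a $\mu$-null set, and distributed over its $\kappa$ cells in any way at all, without changing anything that is observed.

By Pospíšil's theorem there are $2^{2^\kappa}$ point masses $\nu$ on $2^I$ [5, §7]. By (1), the corresponding $\mu_\nu$ are pairwise singular, and each satisfies $|\mu(A)-\mu_\nu(A)|=1$ for at least $2^\kappa$ sets $A$. Since $M(\mu)$ is always compact and convex, $\omega$-indeterminacy implies the conclusion of [13, Theorem 1].

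### 1.2. Shattering and Graded Classes.

A class $\mathcal C$ **shatters** $S$ if $\{C\cap S:C\in\mathcal C\}=2^S$. It is a **VČ class** if the finite sets it shatters have bounded size. It is **separable** if some countable subclass has the same traces as $\mathcal C$ on every finite set.

Give $2^X$ the product topology. A class is **Souslin** if it is the projection of a closed subset of $2^X\times\mathbb N^{\mathbb N}$. Countable unions of closed classes are Souslin. When $X$ is countable, the Souslin classes are the analytic ones, and they include all Borel classes.

**Definition 2.** *A class is **thin** if there is no infinite set all of whose finite subsets it shatters. A class $\mathcal C$ is **graded** if there are functions $\sigma_1,\sigma_2,\ldots:\mathcal C\to\mathbb N$ such that every bounded subclass is thin. Here a subclass is **bounded** if each $\sigma_n$ takes finitely many values on it.*

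Lemma 4.1 shows that graded classes are closed under countable unions, and that every Souslin class which shatters no infinite set is graded.

**Example 1.A.** VČ classes are thin, so countable classes and countable unions of VČ classes are graded. A class is also thin if each point belongs to only finitely many of its members.

**Example 1.B.** Let $T$ be the compact space of sequences $t=(t_k)$ with $t_k\subset\{1,\dots,k\}$. Consider the following subsets of a countable set:
$$C_t=\{(t_1,\dots,t_{k-1},j):k\in\mathbb N,\ j\in t_k\}.$$
Distinct $C_t$ have finite intersection, so no infinite set is shattered. The map $t\mapsto C_t$ is continuous, so the class is closed, and hence thin. Every non-empty open subset of $T$ indexes a class that shatters arbitrarily large finite sets. Closures of VČ classes are VČ classes, so by Baire's theorem $\{C_t\}$ is not covered by countably many VČ classes.

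If $t_k$ ranges instead over all finite subsets of $\mathbb N$, the same reasoning gives a Souslin class that shatters no infinite set and is not a countable union of thin classes.

### 1.3. Graded Classes and Indeterminacy.

Call $\mathcal X$ **complete** if, for some $\lambda\in\Delta^{ca}(\mathcal X)$, it contains all subsets of $\lambda$-null sets. Examples are $2^X$, the Lebesgue σ-field, and the completion of any probability space. No relation between this $\lambda$ and $\mu$ is required.

**Theorem 1.** *Let $\mathcal C\subset\mathcal X$ be graded and let $\mu$ be purely finitely additive. Then $\mu$ is $\omega$-indeterminate given $\mathcal C$ under any one of the following conditions.*

- *(A) $\mathcal X$ is complete.*
- *(B) $\mu$ vanishes on the null sets of some $\lambda\in\Delta^{ca}(\mathcal X)$.*
- *(C) $\mathcal C$ is a countable union of separable VČ classes.*

When all sets are measurable, which is the setting of [1], the indeterminacy can be counted exactly.

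**Theorem 2.** *Let $\mathcal X=2^X$, let $\mu\in\Delta^{fa}(\mathcal X)$ vanish on finite sets, and let $\kappa$ be the least cardinality of a set of positive probability. If $\mathcal C$ is a union of at most $\kappa$ graded classes, then $\mu$ is $\kappa$-indeterminate given $\mathcal C$. If, in addition, $\mathcal C$ contains a set of cardinality $\kappa$ and positive probability, then the largest cardinality of a pairwise singular subset of $M(\mu)$ is exactly $2^{2^\kappa}$.*

The proofs are in §4. For Souslin classes, Theorem 1 has a converse.

**Corollary 1.1.** *If $\mathcal X$ is complete and contains the singletons, and $\mathcal C\subset\mathcal X$ is Souslin, then the following are equivalent.*

1. *$\mathcal C$ shatters no infinite set.*
2. *$\mathcal C$ is graded.*
3. *For every $S\in\mathcal X$, every purely finitely additive probability is $\omega$-indeterminate given $\mathcal C\cup\{S\}$.*
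4. *For no $S\in\mathcal X$ does $\mathcal C\cup\{S\}$ determine a purely finitely additive probability.*

Any positive deficiency gives a proportional amount of indeterminacy.

**Corollary 1.2.** *Assume the hypotheses of Theorem 1, with one of (A)–(C), except that $\mu$ has deficiency $\delta\in(0,1]$. Then there are $2^{2^\omega}$ members $\mu'$ of $M(\mu)$ such that $\sup_A|\mu(A)-\mu'(A)|=\delta$ and, for every $r\in(0,\delta]$, $|\mu(A)-\mu'(A)|=r$ for at least $2^\omega$ sets $A$.*

For a VČ class on a power set, Al-Najjar [1] constructs pairs of purely finitely additive probabilities that agree on the class and differ elsewhere. Stinchcombe [13, Theorem 1] asserts that, for a countable or VČ class, every purely finitely additive $\mu$ has $2^{2^\omega}$ companions in $M(\mu)$ that are singular to it. The present results

- (a) cover, under (A) or (B), classes that lie in no countable union of VČ classes;
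- (b) locate the exact boundary for Souslin classes, in the sense of Corollary 1.1;
- (c) replace $2^{2^\omega}$ on power sets by the optimal $2^{2^\kappa}$, while allowing $\kappa$ classes at once and requiring only that points be null;
- (d) place a whole simplex of probabilities inside $M(\mu)$; and
- (e) obtain every discrepancy $r\in(0,\delta]$ without assuming non-atomicity.

The statement in [13] contains none of (A)–(C). Condition (C) covers its countable case, and its VČ case for separable classes, on every measure space. We do not cover arbitrary VČ classes on arbitrary σ-fields: under the continuum hypothesis, that statement is false (Example 2.B).

## 2. Examples of Determined Probabilities

These examples explain why Theorem 1 needs a side condition. Both use the Borel σ-field of a Polish space.

### 2.1. A Thin Class.

**Example 2.A.** Let $X$ be the disjoint union of the cubes $[0,1]^n$. For $t\in[0,1]$, let $G_t$ be the set of tuples having $t$ as a coordinate. These closed sets have the finite intersection property, so some point mass $\rho$ on the Borel sets has $\rho(G_t)=1$ for all $t$. For each $n$, the tuples of length at least $n$ have probability 1, so $\rho$ is purely finitely additive.

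List the Borel sets of probability 1 as $(A_t)_{t\in[0,1]}$, and let $\mathcal C=\{A_t\cap G_t:t\in[0,1]\}$. Each point belongs to finitely many members, so $\mathcal C$ is thin. Every member of $M(\rho)$ gives probability 1 to every $A_t$. Hence $M(\rho)=\{\rho\}$.

### 2.2. A VČ Class.

The next recursion adapts the construction of a cofinal VČ family of finite subsets of $\omega_1$ by Bays, Ben-Neria, Kaplan and Simon [2, Theorem 3.8]. Finitely many sets are **independent on** $A$ if every intersection obtained by choosing each set or its complement meets $A$.

**Example 2.B.** Assume the continuum hypothesis, and list the Borel subsets of $[0,1]$ as $(A_\alpha)_{\alpha<\omega_1}$. We build increasing families $\mathcal G_\alpha$ of finite subsets of $\alpha$, closed under initial segments, such that every finite subset of $\alpha$ lies in a member of $\mathcal G_\alpha$. Each member $s$ receives an uncountable Borel set $P_s$. When $P_s$ is defined, we also fix disjoint uncountable Borel sets $P_s^\beta\subset P_s$, $\beta<\omega_1$. This is possible because $P_s$ contains a Cantor set.

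Start with $\mathcal G_0=\{\varnothing\}$ and $P_\varnothing=[0,1]$, and take unions at limits. At stage $\alpha$, choose $s_1\subseteq s_2\subseteq\cdots$ in $\mathcal G_\alpha$ with union $\alpha$. After passing to a subsequence, there is $A'\in\{A_\alpha,A_\alpha^c\}$ such that every $P_{s_n}^\alpha\cap A'$ is uncountable. Form $\mathcal G_{\alpha+1}$ by adding the sets $s_n\cup\{\alpha\}$, and put
$$P_{s_n\cup\{\alpha\}}=P_{s_n}^\alpha\cap A',\qquad C_\alpha=\bigcup\nolimits_nP_{s_n\cup\{\alpha\}}.$$

If $s$ is an initial segment of $t$, then $P_t\subset P_s$. If neither is an initial segment of the other, then $P_s\cap P_t=\varnothing$. Hence, for $\beta<\alpha$, a point of $P_{s_n\cup\{\alpha\}}$ belongs to $C_\beta$ exactly when $\beta\in s_n$. The $s_n$ form a chain, so for $\beta,\gamma<\alpha$ the set $C_\alpha$ cannot meet both $C_\beta\setminus C_\gamma$ and $C_\gamma\setminus C_\beta$. Thus $\mathcal C=\{C_\alpha\}$ has no three independent members, and it shatters no set of eight points.

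Since $P_s\subset\bigcap_{\beta\in s}C_\beta$, some point mass $\rho$ has $\rho(C_\alpha)=1$ for all $\alpha$. Every Borel set contains or misses some $C_\alpha$, so $M(\rho)=\{\rho\}$. The $C_\alpha$ are uncountable, so singletons are $\rho$-null. By compactness, some $x$ has only neighborhoods of probability 1. The sets $\{y:0<|y-x|<1/n\}$ then show that $\rho$ is purely finitely additive.

## 3. Discussion

The step of [13] that Example 2.B contradicts is its Lemma 4.5. That lemma passes to a countable subclass that is dense for the pseudo-metric $\mu(C\Delta C')^{1/2}$. Such density gives no control over $\mu'(C\Delta C')$ for a different probability $\mu'$. We instead construct many disjoint sets, each of which meets every observed event of positive probability. Conditions (A)–(C) allow these sets to be chosen measurable.

On a countable set, the closest earlier tools are sequential approximation theorems descending from Rosenthal [11] and Bourgain, Fremlin and Talagrand [3]. In countable NIP theories, Simon [12] approximates types that are finitely satisfiable in a countable model by sequences of points. Gannon [7, Theorem 5.10] approximates the corresponding measures by sequences of averages; see also Khanaki [8]. Lemma 4.4(a) below is a close relative of these results. The main additions here concern uncountable sets and complete spaces, where $\mu$ may vanish on all countable sets.

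Several ingredients of the proof are borrowed. The tree in Lemma 4.3 follows the usual construction of an independent sequence in this literature. Using $L^1$ to handle convex combinations, and using random samples to find shattered sets, are ideas familiar from Talagrand [15]. Bounded subclasses are modeled on the compact covers of $K$-analytic spaces [14]. Moving a probability onto a set that meets all events of positive probability goes back to Łoś and Marczewski [10]. Lipecki [9] gives the general theory of sets of extensions such as $M(\mu)$.

Thin classes also occur in learning theory. Subject to measurability, Bousquet et al. [4] show that the classes which do not require arbitrarily slow universal learning rates are those with no infinite VČ-Littlestone tree. If all finite subsets of an infinite set are shattered, then successive disjoint blocks of that set form such a tree. All of these learnable classes are therefore thin.

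Finally, two features of the statements cannot be removed. The extra event $S$ in Corollary 1.1 is needed: the closed class $\{J\times\mathbb N:J\subset\mathbb N\}$ shatters an infinite set, yet determines no probability on $\mathbb N\times\mathbb N$, since the mass can be moved to any row. And Theorem 2 fails for $2^\kappa$ classes: if $|S|=\kappa$, $\mu(S)>0$ and $\mathcal C=2^S$, then no member of $M(\mu)$ is singular to $\mu$.

## 4. Proof

The argument has six parts.

- 4.1 establishes the closure properties of graded classes.
- 4.2 reduces indeterminacy to finding disjoint sets that meet the events of positive probability.
- 4.3 finds such sets when all subsets are measurable.
- 4.4 finds them relative to a non-atomic countably additive probability.
- 4.5 reduces separable VČ classes to a countable set of points.
- 4.6 assembles the pieces.

A *charge* is a finitely additive set function with values in $[0,1]$. For a class $\mathcal F$ and a charge $m$, write $\mathcal F^+(m)=\{F\in\mathcal F:m(F)>0\}$. A **transversal** of a class is a set that meets all of its members. A sequence of pairwise disjoint sets $B_n$ **sweeps** a class if each member meets all but finitely many $B_n$.

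### 4.1. Graded Classes and their Properties.

We use Rosenthal's dichotomy [11]: every sequence of $\{0,1\}$-valued functions on a set has a subsequence that either converges pointwise or is independent. Independence means that every finite pattern of values is taken at some point.

A class and its closure in $2^X$ have the same finite traces. By compactness, a closed class shatters a set as soon as it shatters all of its finite subsets.

**Lemma 4.1.**

*(a) $\mathcal C$ is thin if and only if every sequence in $X$ has a subsequence $(x_n)$ such that $1_C(x_n)$ converges for all $C\in\overline{\mathcal C}$.*

*(b) Subclasses, traces on a fixed set, and countable unions of graded classes are graded. If $\mathcal C$ is graded, so is $\mathcal F^\circ(\mathcal C)$.*

*(c) A Souslin class that shatters no infinite set is graded.*

*Proof.* (a) Apply the dichotomy to the functions $C\mapsto1_C(x_n)$ on $\overline{\mathcal C}$. Thinness excludes an independent subsequence. Conversely, if $\mathcal C$ is not thin, then $\overline{\mathcal C}$ shatters an infinite set. A sequence of distinct points of that set has no subsequence of the required kind.

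(b) Suppose $\mathcal C$ and $\mathcal C'$ are closed and thin. The classes $\mathcal C\cup\mathcal C'$, $\{C^c:C\in\mathcal C\}$ and $\{C\cap C':C\in\mathcal C,\ C'\in\mathcal C'\}$ are closed and inherit the subsequence property in (a). Taking closures, we see that these three operations preserve thinness in general.

Now consider graded classes. Subclasses inherit the grading. Grade a trace or a complement by choosing a member from which it comes. Grade an intersection by choosing a representation $C\cap C'$ and using $\max(\sigma_n(C),\sigma'_n(C'))$.

In a union $\bigcup_j\mathcal C_j$ with gradings $\sigma^j$, give $C$ the grades $(j,\sigma^j_1(C),\sigma^j_2(C),\dots)$, where $j$ is least with $C\in\mathcal C_j$. A bounded subclass is then a finite union of thin classes. Finally, $\mathcal F^\circ(\mathcal C)$ is the countable union of the classes obtained from $\mathcal C\cup\{X\}$ by repeatedly adding complements and pairwise intersections.

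(c) Let $\mathcal C$ be the projection of a closed set $\Gamma$, and choose $\sigma(C)\in\mathbb N^{\mathbb N}$ with $(C,\sigma(C))\in\Gamma$. A bounded subclass lies in the projection of a compact set $\Gamma\cap(2^X\times\prod_n\{1,\dots,b_n\})$. This projection is a closed subclass of $\mathcal C$, so it is thin. ∎

### 4.2. From Transversals to Indeterminacy.

**Lemma 4.2.** *Let $\mathcal F=\mathcal F^\circ(\mathcal C)$ and $\mu\in\Delta^{fa}(\mathcal X)$.*

*(a) If a sequence of measurable $\mu$-null sets sweeps $\mathcal F^+(\mu)$, then $\mu$ is $\omega$-indeterminate given $\mathcal C$.*

*(b) If $\mathcal X=2^X$, $\kappa>\omega$, and $\mathcal F^+(\mu)$ has $\kappa$ disjoint transversals, then $\mu$ is $\kappa$-indeterminate given $\mathcal C$.*

*Proof.* In case (a), let $(B_n)$ be the sequence. Take an uncountable family of infinite sets $N\subset\mathbb N$ with pairwise finite intersections. The sets $\bigcup_{n\in N}B_n$ have pairwise null intersections, so one of them is null. Split the corresponding $N$ into infinitely many infinite sets. In case (b), split the transversals into $\kappa$ groups of size $\kappa$, and keep a group whose union is null.

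After reindexing, both cases give disjoint sets $B_{i,n}$, $i\in I$, $n\in\mathbb N$, with $|I|=\omega$ or $\kappa$ respectively. All unions of these sets are measurable and null, and each $\bigcup_{n\ge k}B_{i,n}$ is a transversal of $\mathcal F^+(\mu)$. Put $A_i=\bigcup_nB_{i,n}$.

Fix $i$. Given a finite partition $\pi\subset\mathcal F$ of $X$ and $k\in\mathbb N$, choose $x_F\in F\cap\bigcup_{n\ge k}B_{i,n}$ for each cell $F$ of positive probability, and form
$$\sum_{F\in\pi,\ \mu(F)>0}\mu(F)\,\delta_{x_F}.\tag{2}$$
Direct the pairs $(\pi,k)$ by refinement of $\pi$ and increase of $k$, and let $\mu_i$ be a weak* cluster point of this net. Then $\mu_i\in M(\mu)$, and $\mu_i(\bigcup_{n\ge k}B_{i,n})=1$ for all $k$.

Define $\mu_\nu(A)=\int_I\mu_i(A)\,d\nu(i)$. This is affine in $\nu$. It is weak* continuous because bounded functions on $I$ are uniform limits of simple functions. Since $\mu_i(F\cap A_J)=\mu(F)1_J(i)$, equation (1) holds. The sets $E_k=\bigcup_i\bigcup_{n\ge k}B_{i,n}$ decrease to $\varnothing$ and have $\mu_\nu(E_k)=1$, so $\mu_\nu$ is purely finitely additive. ∎

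### 4.3. Discrete Spaces.

Let $S$ have infinite cardinality $\theta$. Call a subset *small* if its cardinality is less than $\theta$. Call a class $\mathcal L\subset2^S$ **pierceable** if, for every small $Z$, it has a finite transversal contained in $S\setminus Z$.

**Lemma 4.3.** *If $m$ is a charge on $2^S$ vanishing on small sets and $\mathcal F\subset2^S$ is graded, then $\mathcal F^+(m)$ is a union of at most $\theta$ pierceable classes.*

*Proof.* Call a class *coverable* if it is such a union. It suffices to show that $\mathcal L_0=\{F\in\mathcal F:m(F)>\epsilon\}$ is coverable for each $\epsilon>0$.

For $G\in\mathcal F$, a finite $a\subset S$ and $n\ge0$, define the *basic class*
$$O(G,a,n)=\{F\in\mathcal F:F\cap a=G\cap a,\ \sigma_i(F)=\sigma_i(G)\text{ for }i\le n\}.$$
There are at most $\theta$ basic classes, and a non-empty intersection of two of them is basic. Delete from $\mathcal L_0$ the members of every basic $O$ for which $\mathcal L_0\cap O$ is coverable. The deleted part is coverable. Suppose that the remainder $\mathcal L$ is non-empty.

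Call a non-empty class $\mathcal L\cap O$, with $O$ basic, a *portion*. No portion is pierceable, since otherwise $\mathcal L_0\cap O$ would be coverable and would have been deleted.

We construct portions $\mathcal P_s$ indexed by finite binary words, starting with $\mathcal P_\varnothing=\mathcal L$. Suppose they are defined for words of length $n-1$. For each such $s$, choose a small $Z_s$ such that $\mathcal P_s$ has no finite transversal in $S\setminus Z_s$, and choose any $F_{s1}\in\mathcal P_s$. The set $Z=\bigcup_sZ_s$ is small, hence null.

In each cell of positive $m$-mass of the partition generated by the sets $F_{s1}$, choose a point outside $Z$ and give it the mass of the cell. This defines a charge $p_n$, carried by a finite set $a_n\subset S\setminus Z$, with
$$p_n(F_{s1})=m(F_{s1})>\epsilon\quad\text{for all }s.$$
By the choice of $Z_s$, some $F_{s0}\in\mathcal P_s$ misses $a_n$. For $e=0,1$, put $\mathcal P_{se}=\mathcal P_s\cap O(F_{se},a_n,n)$. This is a portion containing $F_{se}$.

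If a word $t$ has length at least $n$, then $F_t\in\mathcal P_{t|n}$. Therefore
$$p_n(F_t)>\epsilon\ \text{ if }t_n=1,\qquad p_n(F_t)=0\ \text{ if }t_n=0,\tag{3}$$
and $\sigma_n(F_t)=\sigma_n(F_{t|n})$. The last equality shows that the class of all $F_t$ is bounded, hence thin.

Let $Y=\bigcup_na_n$, and let $K$ be the closure of $\{F_t\cap Y\}$ in the compact metrizable space $2^Y$. Then $K$ is thin. Let $Q_k$ be the distribution of $F_t\cap Y$ when $t$ is uniform on $\{0,1\}^k$. Let the Borel probability $Q$ on $K$ be a weak limit of a subsequence of $(Q_k)$.

Regard $p_n$ as a continuous function on $K$. For distinct $n,n'\le k$, the digits $t_n$ and $t_{n'}$ differ with probability $1/2$. Thus (3) gives $\int|p_n-p_{n'}|\,dQ_k\ge\epsilon/2$, and so
$$\|p_n-p_{n'}\|_{L^1(Q)}\ge\epsilon/2\qquad(n\ne n').\tag{4}$$

For $y\in Y$, let $e_y(G)=1_G(y)$. By Lemma 4.1(a) and dominated convergence, $\{e_y:y\in Y\}$ is totally bounded in $L^1(Q)$. Hence so is the convex hull of $\{e_y:y\in Y\}\cup\{0\}$. This hull contains every $p_n$, contradicting (4). ∎

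**Lemma 4.4.** *Let $\kappa$ be infinite, let $m$ be a charge on all subsets of a set $S$ that vanishes on sets of cardinality less than $\kappa$, and let $\mathcal F\subset2^S$ be a union of at most $\kappa$ graded classes.*

*(a) If $\kappa=\omega$ and $S$ is countable, then a sequence of finite subsets of $S$ sweeps $\mathcal F^+(m)$.*

*(b) If $\kappa>\omega$, then $\mathcal F^+(m)$ has disjoint transversals $D_i\subset S$, $i<\kappa$.*

*Proof.* If $m=0$, empty sets will do, so assume $m\ne0$.

(a) By Lemma 4.3, $\mathcal F^+(m)=\bigcup_{j\in\mathbb N}\mathcal L_j$ with each $\mathcal L_j$ pierceable. Choose $B_n$ to be a finite transversal of $\mathcal L_1\cup\dots\cup\mathcal L_n$ that is disjoint from $B_1,\dots,B_{n-1}$.

(b) The mass of $m$ may lie on sets of several cardinalities, and we treat them together. Let $\Theta$ be the set of cardinals $\theta$ for which some $G_\theta\subset S$ has cardinality $\theta$ and positive mass, while all its subsets of smaller cardinality are null. Every $\theta\in\Theta$ is at least $\kappa$.

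For $\theta\in\Theta$, choose $S_\theta\subset S$ of maximal mass among the sets of cardinality $\theta$. The union of a maximizing sequence is such a set. If $\theta'<\theta$ both belong to $\Theta$, then
$$m(S_\theta)\ge m(S_{\theta'}\cup G_\theta)=m(S_{\theta'})+m(G_\theta).$$
Hence all finite sums of the positive numbers $m(G_\theta)$ are at most 1, and $\Theta$ is countable.

For $A\subset S_\theta$, put $m_\theta(A)=\inf\{m(A\setminus Z):|Z|<\theta\}$. The sets $Z$ are directed by inclusion, so $m_\theta$ is a charge. It vanishes on sets of cardinality less than $\theta$.

Suppose $m(F)>0$, and take $G\subset F$ of positive mass and least possible cardinality $\theta$. Then $\theta\in\Theta$, and $m(G\setminus S_\theta)=0$ by maximality. It follows that $m_\theta(F\cap S_\theta)\ge m(G)>0$.

Apply Lemma 4.3 to $m_\theta$ and the traces on $S_\theta$ of each of the given graded classes. Since $\kappa\le\theta$, we obtain classes $\mathcal L_{\theta,\alpha}$, $\alpha<\theta$, that are pierceable in $S_\theta$. By the previous paragraph, every $F\in\mathcal F^+(m)$ contains a member of some $\mathcal L_{\theta,\alpha}$.

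Consider the tasks $(\theta,\alpha,i)$ with $\theta\in\Theta$, $\alpha<\theta$ and $i<\kappa$. For each $\theta$, number its tasks by the ordinals $\beta<\theta$. Well-order all tasks first by $\beta$ and then by $\theta$. Since $\Theta$ is countable and its members are uncountable, the task numbered $\beta$ for $\theta$ has at most $\max(\omega,|\beta|)<\theta$ predecessors.

We can therefore choose recursively, for each task $(\theta,\alpha,i)$, a finite transversal of $\mathcal L_{\theta,\alpha}$ that is disjoint from all earlier choices. Let $D_i$ be the union of the choices made for tasks with last coordinate $i$. ∎

### 4.4. Non-atomic Spaces.

In this subsection, $\lambda\in\Delta^{ca}(\mathcal X)$ is non-atomic and $\mathcal F\subset\mathcal X$ is graded. Finite transversals are replaced by sets of tuples of positive measure. A measurable $W\subset X^k$ with $\lambda^k(W)>0$ **guards** $F$ if $\lambda^k(W\cap(F^c)^k)=0$.

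We need one observation. Let $\mathcal D\subset\mathcal X$ be countable and $P\in\Delta^{ca}(\mathcal X)$. If
$$P^n\{(x_1,\dots,x_n):\mathcal D\text{ realizes all }2^n\text{ membership patterns}\}\ge\tfrac12\quad\text{for all }n,\tag{5}$$
then $\mathcal D$ is not thin. Indeed, the corresponding events in $X^{\mathbb N}$ decrease, so their intersection has positive $P^{\mathbb N}$-measure. Any sequence in it consists of distinct points, all finite sets of which are shattered.

**Lemma 4.5.** *There are countably many sets $W_j\subset X^{k_j}$ such that every $F\in\mathcal F^+(\lambda)$ is guarded by one of them.*

*Proof. Step 1: $\mathcal F$ has a countable dense subset for the pseudo-metric $\lambda(F\Delta G)$.* Otherwise, for some $\eta>0$, it has an uncountable $\eta$-separated subclass. There are only countably many finite strings of grades. So some member $F$ of this subclass shares, for each $n$, its first $n$ grades with uncountably many members. Choose distinct members $F_n$ such that $F_n$ shares its first $n$ grades with $F$. The class $\{F_n\}$ is bounded, hence thin.

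Pass to a subsequence along which $1_{F_n}\to f$ weakly in $L^2(\lambda)$, where $0\le f\le1$. If $f$ were an indicator, then
$$\|1_{F_n}-f\|_1=\int\big(1_{F_n}(1-f)+(1-1_{F_n})f\big)\,d\lambda\to0,$$
contrary to separation. So $E=\{0<f<1\}$ has positive measure.

Fix $k$ and $J\subset\{1,\dots,k\}$. Let $R_n\subset X^k$ be the box with sides $F_n$ for $i\in J$ and $F_n^c$ for $i\notin J$. Testing against product functions shows that $1_{R_n}$ converges weakly in $L^2(\lambda^k)$ to
$$\prod_{i\in J}f(x_i)\prod_{i\notin J}(1-f(x_i)).$$
This limit is positive on $E^k$ and has integral zero over $E^k\setminus\bigcup_nR_n$, so that set is null. Thus (5) holds for $\{F_n\}$ and $P=\lambda(\cdot\mid E)$, a contradiction.

*Step 2: each $F\in\mathcal F^+(\lambda)$ has a neighborhood with a common guard.* Let
$$\mathcal N_n=\Big\{G\in\mathcal F:\lambda(F\Delta G)<\frac{\lambda(F)}{n2^{n+2}},\ \sigma_i(G)=\sigma_i(F)\text{ for }i\le n\Big\}.$$
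Suppose that for no $n$ does a single set guard all members of $\mathcal N_n$. Fix $n$, and take a countable union of sets $(G^c)^n$, $G\in\mathcal N_n$, of maximal $\lambda^n$-measure. Its measure is 1, since otherwise its complement would be a common guard. With $P=\lambda(\cdot\mid F)$, we can therefore choose a finite $\mathcal D_n\subset\mathcal N_n$ such that
$$P^n\Big(\bigcup\nolimits_{G\in\mathcal D_n}(G^c)^n\Big)>1-2^{-n-2}.$$

Order $\mathcal D_n$, draw $x_1,\dots,x_n$ independently from $P$, and fix $J\subset\{1,\dots,n\}$. Except with probability at most $2^{-n-2}$, some $G\in\mathcal D_n$ omits all $x_i$ with $i\notin J$. The first such $G$ depends only on those coordinates, and $P(G^c)<2^{-n-2}/n$. So, except with further probability at most $2^{-n-2}$, this $G$ contains all $x_i$ with $i\in J$.

Summing over the $2^n$ sets $J$ gives (5) for $\mathcal D=\bigcup_n\mathcal D_n$. But each $\sigma_i$ is constant on all but finitely many members of $\mathcal D$. Thus $\mathcal D$ is bounded, hence thin, a contradiction.

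*Step 3.* Give $\mathcal F$ the topology induced by $G\mapsto(1_G,\sigma(G))\in L^1(\lambda)\times\mathbb N^{\mathbb N}$. It is second countable by Step 1, and the neighborhoods in Step 2 are open. Countably many of those with a common guard therefore cover $\mathcal F^+(\lambda)$. ∎

**Lemma 4.6.** *Let $m$ be a charge on $\mathcal X$ such that, for every $\eta>0$, some $E\in\mathcal X$ has $\lambda(E)<\eta$ and $m(E^c)=0$. Then a sequence of measurable $m$-null sets sweeps $\mathcal F^+(\lambda)$.*

*Proof.* We may assume $\mathcal F^+(\lambda)\neq\varnothing$. List the guards from Lemma 4.5 as $W_j\subset X^{k_j}$, $j\in\mathbb N$, allowing repetitions. Put $w_j(A)=\lambda^{k_j}(W_j\cap A^{k_j})$. If $w_j(A)>0$, then $A$ meets every set guarded by $W_j$. Also,
$$w_j(A\setminus E)\ge w_j(A)-k_j\lambda(E).\tag{6}$$

There are sets $A$ of arbitrarily small $\lambda$-measure with $w_j(A)>0$. To find one, partition $X$ into finitely many sets of small measure, choose a product of $k_j$ cells that meets $W_j$ in positive measure, and take the union of its sides. A finite union of such sets handles $j=1,\dots,n$ together. By (6) and the hypothesis on $m$, we can then remove a set of small $\lambda$-measure to make the result $m$-null while keeping $w_1,\dots,w_n$ positive.

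Choose recursively $m$-null sets $D_n$ such that
$$\eta_n:=\min_{j\le n}\frac{w_j(D_n)}{2k_j}>0,\qquad\lambda(D_n)\le2^{-n}\eta_l\quad\text{for all }l<n.$$
The sets $B_n=D_n\setminus\bigcup_{l>n}D_l$ are disjoint and $m$-null. The part removed from $D_n$ has $\lambda$-measure at most $\eta_n$, so (6) gives $w_j(B_n)>0$ for all $n\ge j$. ∎

### 4.5. Separable VČ Classes.

**Lemma 4.7.** *If $\mathcal C\subset\mathcal X$ is a countable union of separable VČ classes, $\mathcal F=\mathcal F^\circ(\mathcal C)$ and $\mu\in\Delta^{fa}(\mathcal X)$, then $\mathcal F^+(\mu)$ has a countable transversal.*

*Proof.* Applying a fixed Boolean operation to finitely many VČ classes gives a VČ class [6, Ch. 4], and it preserves separability. So $\mathcal F$ is a countable union of separable VČ classes, and it suffices to treat one of them, $\mathcal D$. Let $\mathcal D_0\subset\mathcal D$ be countable with the same finite traces.

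For non-empty $A\in\mathcal X$, let $d(A)$ be the largest number of members of $\mathcal D_0$ that are independent on $A$. The function $d$ is monotone. It is bounded because $2^v$ independent sets shatter some set of $v$ points. Choose a countable $Y_A\subset A$ that meets every member of $\mathcal F^\circ(\mathcal D_0)$ meeting $A$.

If $D\in\mathcal D$ meets $A$ and misses $Y_A$, then
$$d(A\cap D)\le d(A)-1.\tag{7}$$
To see this, take $n=d(A\cap D)$ members of $\mathcal D_0$ that are independent on $A\cap D$. In each of their $2^n$ cells, choose one point of $A\cap D$ and one point of $Y_A$. Some member of $\mathcal D_0$ agrees with $D$ on these finitely many points. Adding it gives $n+1$ sets that are independent on $A$.

For a finite measurable partition $\pi$ of $X$ into non-empty cells, put $\Phi(\pi)=\sum_{A\in\pi}\mu(A)d(A)$. Choose $\pi_k$ with $\Phi(\pi_k)<\inf\Phi+1/k$, and let $Y$ be the union of the sets $Y_A$ for $A\in\pi_k$, $k\in\mathbb N$. If $D\in\mathcal D$ misses $Y$, then by (7), refining $\pi_k$ by $D$ lowers $\Phi$ by at least $\mu(D)$. Hence $\mu(D)<1/k$ for all $k$. ∎

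### 4.6. Completing the Proofs.

*Proof of Theorem 1.* The field $\mathcal F=\mathcal F^\circ(\mathcal C)$ is graded by Lemma 4.1. By Lemma 4.2(a), it suffices to sweep $\mathcal F^+(\mu)$ by measurable $\mu$-null sets.

*Cases (A) and (B).* In case (A), let $\lambda$ witness completeness and choose a $\lambda$-null set $Z$ of maximal $\mu$-probability. In case (B), put $Z=\varnothing$. In either case all subsets of $Z$ are measurable, and all $\lambda$-null measurable subsets of $X\setminus Z$ are $\mu$-null.

Choose a countable $Z_0\subset Z$ of maximal $\mu$-probability. Write $X\setminus Z$ as a disjoint union $H\cup R$, where $H$ is a union of at most countably many disjoint $\lambda$-atoms $H_j$, and $R$ contains no $\lambda$-atom.

For each of the four pieces $V=Z_0,\ Z\setminus Z_0,\ H,\ R$, we find a sequence of measurable $\mu$-null subsets of $V$ that sweeps $\{F\in\mathcal F:\mu(F\cap V)>0\}$. The termwise union of these sequences sweeps $\mathcal F^+(\mu)$. Pieces with $\mu(V)=0$ can be ignored.

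*The piece $Z_0$.* Pure finite additivity makes measurable singletons null. Apply Lemma 4.4(a) to the traces of $\mathcal F$ on $Z_0$.

*The piece $Z\setminus Z_0$.* Here countable sets are null. Lemma 4.4(b), with $\kappa=\omega_1$, gives uncountably many disjoint transversals. All but countably many are null, and a sequence of the null ones will do.

*The piece $H$.* If $E_n\downarrow\varnothing$, then $\lambda(E_n\cap H_j)=0$ for large $n$, so $\mu(H_j)\le1-\lim_n\mu(E_n)$. Thus every $H_j$ is $\mu$-null, and we may assume that $j$ ranges over $\mathbb N$. Put
$$m(J)=\mu\Big(\bigcup\nolimits_{j\in J}H_j\Big),\qquad\phi(F)=\{j:\lambda(F\cap H_j)>0\}.$$
Then $m$ vanishes on finite sets. Also $\mu(F\cap H)=m(\phi(F))$, because $F\cap H$ differs from $\bigcup_{j\in\phi(F)}H_j$ by a $\lambda$-null subset of $H$.

Grade $\phi(\mathcal F)$ by choosing a preimage for each member. Suppose a bounded subclass shattered all finite subsets of an infinite $J\subset\mathbb N$. Countably many of its members would witness this. We could then choose $x_j\in H_j$ such that $x_j\in F\iff j\in\phi(F)$ for all of their chosen preimages $F$, since this excludes only a $\lambda$-null part of $H_j$. These preimages would form a bounded subclass of $\mathcal F$ that is not thin, which is impossible. So $\phi(\mathcal F)$ is graded.

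Lemma 4.4(a) now gives finite sets $b_n\subset\mathbb N$ that sweep $\phi(\mathcal F)^+(m)$. Use the sets $\bigcup_{j\in b_n}H_j$.

*The piece $R$.* Since $\mu(R)>0$, we have $\lambda(R)>0$. Given $\eta>0$, pure finite additivity of $\mu$ and countable additivity of $\lambda$ provide sets $E^k$ with $\mu(E^k)>1-1/k$ and $\lambda(E^k)<\eta2^{-k}$. Their union has $\mu$-probability 1 and $\lambda$-measure less than $\eta$. So Lemma 4.6 applies on $R$ to $\lambda(\cdot\mid R)$, the restriction of $\mu$, and the traces of $\mathcal F$. It gives the required sequence, because $\mu(F\cap R)>0$ implies $\lambda(F\cap R)>0$.

*Case (C).* For each $k$, choose $E_n^k\downarrow\varnothing$ with $\mu(E_n^k)>1-1/k$ for all $n$. Add these countably many sets to $\mathcal C$. This preserves (C) and only enlarges $\mathcal F$.

Let $Y$ be the countable transversal from Lemma 4.7. Choosing the points in (2) from $Y$ and taking a cluster point gives $m\in\Delta^{fa}(2^Y)$ with $m(F\cap Y)=\mu(F)$ for all $F\in\mathcal F$.

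For $y\in Y$ and each $k$, choose $n(k)$ with $y\notin E^k_{n(k)}$. Then $m(\{y\})<1/k$ for all $k$, so $m$ vanishes on finite sets. Moreover, $y$ belongs to the measurable $\mu$-null set $\bigcap_k(E^k_{n(k)})^c$. Since $Y$ is countable and $\mathcal X$ separates points, we can shrink these sets to disjoint measurable null sets $N_y\ni y$.

Lemma 4.4(a), applied to $m$ and the traces of $\mathcal F$ on $Y$, gives finite sets $b_n\subset Y$. The null sets $\bigcup_{y\in b_n}N_y$ sweep $\mathcal F^+(\mu)$. ∎

*Proof of Theorem 2.* Every member of $\mathcal F=\mathcal F^\circ(\mathcal C)$ lies in the field generated by finitely many of the given classes. By Lemma 4.1, $\mathcal F$ is a union of at most $\kappa$ graded classes.

If $\kappa>\omega$, apply Lemmas 4.4(b) and 4.2(b). If $\kappa=\omega$, then $\mathcal F$ is graded. Take $Z=X$ in the preceding proof. The treatment of $Z_0$ and $Z\setminus Z_0$ needed only that singletons are null, so Lemma 4.2(a) applies.

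In both cases $M(\mu)$ has $2^{2^\kappa}$ pairwise singular members. Now suppose $S\in\mathcal C$ has $|S|=\kappa$ and $\mu(S)>0$. Two members of $M(\mu)$ that agree on $2^S$ differ by at most $1-\mu(S)$ on every set. Pairwise singular members therefore have distinct restrictions to $2^S$, and there are at most $(2^\omega)^{2^\kappa}=2^{2^\kappa}$ such restrictions. ∎

*Proof of Corollary 1.1.* Lemma 4.1(c) gives (1)⇒(2). Lemma 4.1(b) and Theorem 1 give (2)⇒(3), and (3)⇒(4) is immediate.

If (1) fails, then $\mathcal C$ shatters a countably infinite set $S$, all of whose subsets are measurable. Let $\mu$ be the point mass given by a free ultrafilter on $S$. It is purely finitely additive. Suppose $\mu'$ agrees with $\mu$ on $\mathcal C\cup\{S\}$, so that $\mu'(S)=1$. Given $A\in\mathcal X$, choose $C\in\mathcal C$ with $C\cap S=A\cap S$. Then $\mu'(A)=\mu'(C)=\mu(C)=\mu(A)$, so (4) fails. ∎

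*Proof of Corollary 1.2.* The Yosida-Hewitt decomposition [16] gives $\mu=(1-\delta)P+\delta\gamma$, with $P$ countably additive and $\gamma$ purely finitely additive. Condition (B), if assumed, passes to $\gamma$. So Theorem 1 supplies sets $A_J$ and probabilities $\gamma_\nu$ satisfying (1) for $\gamma$. Identify the index set $I$ with $\mathbb N\times\mathbb N$.

For each of the $2^{2^\omega}$ point masses $\rho$ on $2^{\mathbb N}$, put
$$\nu(J)=\sum_n2^{-n}\rho(\{i:(i,n)\in J\}),\qquad\mu'=(1-\delta)P+\delta\gamma_\nu.$$
These are distinct members of $M(\mu)$, and $|\mu(A)-\mu'(A)|\le\delta$ for all $A$. Given $r\in(0,\delta]$, choose $N\subset\mathbb N$ with $\sum_{n\in N}2^{-n}=r/\delta$. For each of the $2^\omega$ sets $L$ with $\rho(L)=1$, equation (1) gives $\mu'(A_{L\times N})-\mu(A_{L\times N})=r$. ∎
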